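# Optimal numbers of free parameters for approximations of invariant/equivariant functions by deep neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many free parameters are saved by making the layers of a ReLU network equivariant under a finite group $G$. Consider the worst-case cost of approximating Lipschitz $G$-invariant/equivariant functions to high accuracy. We show that equivariant networks need fewer parameters than all usual networks by a factor $\sqrt{\kappa(G)}$, up to an absolute constant, where $\kappa(G)$ is defined through intertwiners of permutation representations. This factor is optimal even when weights doubly exponential in $\kappa(G)$ are allowed. It has order $\sqrt{n\log n}$ for $S_n$ and is $1$ for abelian groups. For the $S_n$-equivariant layers of Sannai, Takai and Cordonnier, the optimal factor has order $\sqrt{\log n}$.

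## 1 Introduction

Sharing weights is the standard way to build a symmetry into a deep neural network, and the model of Zaheer et al. (2017) for sets is a basic example. A common argument for such models is that they have few parameters.

Sannai, Takai and Cordonnier (2019), cited below as STC, gave this argument a mathematical form. They allow any permutation action on the hidden layers, construct universal approximators, and count free parameters as dimensions of spaces of intertwiners. If two layers of width $M$ are unions of copies of the natural action of $S_n$, the count is $2M^2/n^2$ instead of $M^2$. They conclude that their approximators have exponentially fewer free parameters than usual ones.

Their Theorem 2.3 reaches this conclusion by multiplying the counts of the layers. These counts add, so the ratio at equal width and depth is $n^2/2$. Even that ratio only compares two architectures. It does not say how many parameters the best network of each kind needs for the same task.

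We answer that question for the approximation of Lipschitz functions. Symmetry of the target divides the optimal number of parameters by $\sqrt{|G|}$, and usual networks obtain this gain too. Symmetry of the network divides it by a further factor $\sqrt{\kappa(G)}$.

The construction uses the orbit of a neuron as a ruler. The input marks thresholds on the orbit, and a sum over the orbit reads one digit of a stored real number, in a base equal to the size of the orbit. The invariant $\kappa(G)$ is the largest number of bits read in this way per free parameter.

The converse needs a new counting bound. The known bounds contain either the number of neurons or the logarithm of the number of parameters, and both can be much larger than $\kappa(G)$.

### 1.1 Contributions

- For every finite permutation group, we find the optimal parameter counts of usual networks and of norm-bounded equivariant networks, up to absolute constants (Theorem 2.1).
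- We do the same for the $S_n$-equivariant layers of STC (Theorem 2.2).
- We show that the gain already appears at size polynomial in $n$, and that it is optimal there with no bound on the weights (Theorem 2.3).

### 1.2 Related works

Yarotsky (2018) proved that usual networks approximate Lipschitz functions of $n$ variables with $O(\varepsilon^{-n/2})$ parameters, and that the exponent is optimal. His constants depend on $n$, so they cannot detect the effect of the group. We use the bit extraction of Bartlett, Maiorov and Meir (1998) and the square-root balance between storing and decoding, as in Yarotsky (2018) and Vardi, Yehudai and Shamir (2022). Coding a function block by block follows Lupanov (1965). The shifted grids go back to Kolmogorov's superposition theorem.

The closest comparison of the two kinds of networks is by Siegel et al. (2026), who show that several equivariant architectures match the approximation rates of usual networks. Sannai, Imaizumi and Kawano (2021) exploit the smaller volume of the quotient space in generalization bounds. Bhattacharyya (2026) bounds the extra parameters that symmetry can cost on Boolean inputs. To our knowledge, the dependence of the worst-case saving on the group was not known.

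Our lower bounds start from Goldberg and Jerrum (1995) and Bartlett et al. (2019). Elesedy and Zaidi (2021) observed that the latter argument survives weight sharing. Terms logarithmic in the size of the group occur in the VC bounds of Petersen and Sepliarskaia (2024) and of Sepliarskaia, Langer and Schmidt-Hieber (2024) for group convolutions.

## 2 Preliminaries and main results

Let $G\le S_n$ permute the coordinates of $[0,1]^n$. Let $\Omega$ be a finite $G$-set indexing the outputs, and put $d=|\Omega|$. The invariant case is $d=1$.

Distances are taken in the maximum norm and logarithms in base $2$. The symbols $\lesssim$, $\asymp$ and $C$ involve only **absolute** constants. The symbols $O$ and $o$ may depend on $n$, $G$ and $\Omega$.

For transitive $G$-sets $X,Y$, number the orbits of $G$ on $X\times Y$ by $1,\dots,c(X,Y)$. The *orbit matrix* has the number of the orbit of $(x,y)$ as its $(x,y)$ entry. A matrix is equivariant exactly when it is constant on these orbits, so
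$$c(X,Y)=\dim \mathrm{Hom}_G(\mathbb R^Y,\mathbb R^X).$$
Let $m(X,Y)$ be the number of distinct rows of the orbit matrix.

**Definition 2.1.** A *$G$-network* is an acyclic directed graph whose vertices, called *units*, carry transitive $G$-sets $X_u$ of neurons. The input and output units are the orbits of the input and output coordinates. Each non-input unit forms
$$z_u=b_u\mathbf 1+\sum_{v\to u}W_{uv}y_v,$$
where $b_u\in\mathbb R$ and the $W_{uv}$ are equivariant. A hidden unit passes on $y_u=\mathrm{ReLU}(z_u)$, and an output unit returns $z_u$.

The unit has $p_u=1+\sum_{v\to u}c(X_u,X_v)$ *free parameters*. Its *norm* is the sum of the absolute values of the bias and the incoming weights of one of its neurons. The norm of the network is the largest norm of a unit. A *usual network* is a network for the trivial group.

Thus both kinds of networks may omit connections and skip layers. The networks of STC are a special case.

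**Definition 2.2.** With $X,Y$ ranging over transitive $G$-sets, put
$$\kappa(G)=\max\Big\{1,\ \max_{X,Y}\frac{\log m(X,Y)}{c(X,Y)}\Big\}.$$

This depends only on the abstract group, and $\kappa(G)\le\max\{1,\log|G|\}$.

**Example 2.1 (Abelian groups).** If $X=G/H$ and $Y=G/K$, then $m=c=|G/HK|$. Hence $\kappa(G)=1$.

**Example 2.2 (Symmetric groups).** Let $Y$ be the edges of the complete graph on $n$ vertices and $X$ its maximum matchings. An edge lies in the matching, joins two of its edges, or meets the uncovered vertex. So $c\le3$ and $m=|X|\ge\lfloor n/2\rfloor!$. Hence $\kappa(S_n)\asymp n\log n$, whether $S_n$ acts on numbers, point clouds or graphs.

**Example 2.3 (Linear groups).** For $G=\mathrm{GL}_k(\mathbb F_q)$ with $k\ge2$, take the subspaces of dimension $\lfloor k/2\rfloor$ and the lines. Then $c=2$ and $m\ge q^{\lfloor k^2/4\rfloor}$, so $\kappa(G)\asymp\log|G|$.

Let $\mathcal F$ be the class of $1$-Lipschitz $G$-equivariant maps $[0,1]^n\to[-1,1]^\Omega$. Let $P_G(\varepsilon,B)$ be the least $P$ such that every $F\in\mathcal F$ is uniformly within $\varepsilon$ of a $G$-network with at most $P$ free parameters and norm at most $B$. Define $P_{\rm usual}(\varepsilon)$ for the same class $\mathcal F$, using usual networks of arbitrary norm. The architecture may depend on $F$.

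Let $2^{E(\ell)}$ be the least number of balls of radius $1$ covering the $1$-Lipschitz maps $f:[0,\ell]^n\to\mathbb R^d$ with $f(0)\in[0,1]^d$. The function $E$ is nondecreasing. By Kolmogorov and Tikhomirov (1959), $E(\ell)/\ell^n$ is bounded away from $0$ and $\infty$ for large $\ell$. Put
$$h=\liminf_{\ell\to\infty}\frac{E(\ell)}{\ell^n},\qquad N=\frac{h\,\varepsilon^{-n}}{|G|}.$$
The constant $h$ depends only on $n$ and $d$.

**Theorem 2.1.** Let $\kappa=\kappa(G)$. There is $\varepsilon_0=\varepsilon_0(n,G,\Omega)>0$ such that the following hold for $\varepsilon<\varepsilon_0$.

1. $P_{\rm usual}(\varepsilon)\asymp\sqrt N$.
2. $P_G(\varepsilon,B)\lesssim\sqrt{N/\kappa}$ for $B\ge2^{9\kappa}$.
3. For $4\le B\le\infty$,
$$P_G(\varepsilon,B)\gtrsim\sqrt{\frac{N}{\kappa+\min\{\log\log B,\ \log N,\ |G|\}}}.$$

In particular, for $2^{9\kappa}\le B\le2^{2^{9\kappa}}$,
$$\frac{P_{\rm usual}(\varepsilon)}{P_G(\varepsilon,B)}\asymp\sqrt{\kappa(G)}.$$

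The layers studied by STC are unions of copies of $\{1,\dots,n\}$, or have the form $\mathbb R^{n^2}\otimes V$. In both cases the orbits have at most $n^2$ elements.

**Theorem 2.2.** Let $G=S_n$ with $n\ge4$, let $\Omega$ be a point or $\{1,\dots,n\}$, and let $n^5\le B\le2^{n^5}$. Allow only units with at most $n^2$ neurons. For small $\varepsilon$, the optimal number of free parameters is $\asymp\sqrt{N/\log n}$. It is attained with hidden units that are all copies of $\{1,\dots,n\}$.

These two theorems concern very small $\varepsilon$. The next one covers networks of moderate size. For comparison, usual architectures with $P$ parameters have VC dimension $\lesssim P^2$ (Goldberg and Jerrum, 1995).

**Theorem 2.3.** There is an absolute constant $C$ such that, for large $n$ and $n^C\le P\le n!$, the following holds. Among $S_n$-invariant architectures on $[0,1]^n$ with at most $P$ free parameters and unrestricted weights, the largest VC dimension is $\asymp P^2n\log n$.

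Section 3 proves the upper bounds of Theorems 2.1 and 2.2, and Section 4 proves the lower bounds. Theorem 2.3 is proved in Appendix E.

## 3 Construction of approximators

The main tool is the following proposition, proved in Appendix B.

**Proposition 3.1.** Let $X,Y$ be transitive $G$-sets with $m(X,Y)=|X|\ge|Y|$ and $\kappa_0:=\log|X|/c(X,Y)\ge1$. There is $r\in\mathbb Z^Y$ with the following property.

For any words $w_0,\dots,w_{M-1}\in\{0,1\}^s$, some $G$-network with input $(j,\rho)\in\mathbb R\times\mathbb R^Y$ returns $w_j$ whenever $j\in\{0,\dots,M-1\}$ and $\rho\in G\cdot r$. Its architecture does not depend on the words, its norm is at most $2^{9\kappa_0}$, and its number of free parameters is
$$\lesssim\sqrt{Ms/\kappa_0}+\big(s+\log(M|X|)\big)^C.$$
A usual network with the single input $j$ does the same, with $1$ in place of $\kappa_0$ and $2$ in place of $|X|$.

If $\kappa>1$, take a pair attaining the maximum in Definition 2.2. Identify equal rows and equal columns of its orbit matrix. These identifications respect the action and change neither $c$ nor $m$. Afterwards $|X|=m(X,Y)=2^{\kappa c}$ and $|Y|=m(Y,X)\le2^{\kappa c}$, so the proposition applies with $\kappa_0=\kappa$. If $\kappa=1$, we use its last sentence.

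The remaining computations are covered by a routine lemma, proved in Appendix A. The size of a circuit includes its inputs and outputs.

**Lemma 3.1.**

1. Let $2^{-S}\le\tau\le1/2$. Usual networks of norm at most $2$ with $\lesssim S^C$ parameters compute $\mathrm{dist}(t,\mathbb Z)$ on $[0,2^S]$, and $\lfloor t\rfloor$ wherever this distance is at least $\tau$. Such networks also compute any map between integer tuples that has a Boolean circuit of size $S$.
2. Let $V$ be a fixed $G$-set. Let $\Phi:\{0,\dots,Q\}^n\times\{0,1\}^s\to\mathbb Z^V$ be equivariant, with trivial action on the bits, and have a circuit of size $S$. Then a $G$-network of norm at most $2$ with $O(S^C)$ free parameters computes $\Phi$. If $G=S_n$ and the orbits of $V$ are points or copies of $\{1,\dots,n\}$, only units of these two types are needed.

Call a circuit or network *small* if its size is $(\log(1/\varepsilon))^{O(1)}$. Fix $F\in\mathcal F$. The construction has four steps:

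1. Encode $F$ in a main table and a much shorter side table.
2. Give the tables invariant addresses.
3. Decode the values at grid points.
4. Pass to the whole cube, reading the main table only once.

**Step 1.** Choose an integer $\ell$ with $\lceil E(\ell)\rceil+d\lceil\log(2\ell+3)\rceil\le2h\ell^n$. Put $\Lambda=2n\ell\lceil\log^2(1/\varepsilon)\rceil$. Let $Q=K\Lambda$ be the least multiple of $\Lambda$ with $Q\ge(2n+2)/\varepsilon$.

Cut the cube into $K^n$ *blocks*, labelled by $k\in\{0,\dots,K-1\}^n$. Cut each block into *tiles* of side $2n\ell/Q$. A tuple $y\in\{0,\dots,Q\}^n$ stands for the grid point $y/Q$. For any tuple $y$, let $y^*$ be the lexicographically least element of $G\cdot y$.

On a tile, magnify the argument and value of $F$ by $Q/2n$, and subtract an integer vector, the *offset*. This gives a map in the class defining $E(\ell)$. Fix an optimal cover of that class and round its centres to multiples of $1/2n$. The offset and $\lceil E(\ell)\rceil$ bits then determine $F$ at the grid points of the tile within $(2n+1)/Q$.

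The word of a block lists these data along a path through adjacent tiles. We store the first offset in full and the others as differences, whose entries have absolute value at most $\ell+1$. The word has length
$$s\le2h(\Lambda/2n)^n+O(\log Q).$$
The *main table* holds the words of the blocks $k=k^*$ with distinct coordinates. There are $M\le K^n/|G|$ of them, so for small $\varepsilon$,
$$Ms\le(2+o(1))(1+1/n)^nN\le6N.\tag{1}$$

Call $y$ *good* if every $y_i$ is at distance at least $2$ from $\Lambda\mathbb Z$ and the numbers $\lfloor y_i/\Lambda\rfloor$ are distinct. Otherwise call it *bad*. The *side table* holds $F(y/Q)$, rounded to multiples of $1/Q$, for the bad $y$.

**Step 2.** The orbit of a label $k$ with distinct coordinates is determined by its set of coordinates and a coset of $G$ in $S_n$. Number the sets by $\sum_i\binom{k_{(i)}}{i}$, where $k_{(1)}<\dots<k_{(n)}$. Together with the coset, this gives an invariant address $j(k)\in\{0,\dots,M-1\}$.

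There is a unique $g\in G$ with $k=g\cdot k^*$, and $\rho(k)=g\cdot r$ is equivariant. Set $j$ and $\rho$ to zero on all other labels.

Describe a bad tuple by the first reason it is bad and by the remaining data, written in mixed radix. This injects the bad tuples into a range of length $O(Q^n/\Lambda+Q^n/K)$. Applied to $y^*$, it gives an invariant address for the side table. Good tuples get address zero. The side table has $O(N/\log(1/\varepsilon))$ bits.

All these maps have small circuits, and hence small $G$-networks.

**Step 3.** Given $y$, a main word $w$ and a side word $w'$, decode a value $v$ for $F(y^*/Q)$. Use $w$ if $y$ is good and $w'$ otherwise, with value zero for invalid words. For good $y$ in block $k$, the tuple $y^*$ lies in block $k^*$, since $y$ and $k$ order their coordinates in the same way.

Let $\Phi(y,w,w')$ be the average of $g\cdot v$ over all $g$ with $y=g\cdot y^*$. It is equivariant, and after clearing denominators it has a small circuit. For the correct words,
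$$|\Phi(y,w,w')-F(y/Q)|\le(2n+1)/Q.\tag{2}$$

Before applying $\Phi$, clip each entry of $w$ to $[0,1]$, subtract the indicator that $y$ is bad, and apply ReLU. For bad $y$, (2) then holds whatever real vector is supplied as $w$.

**Step 4.** From $x$, compute $k_i=\lfloor Kx_i\rfloor$ with a network that is exact when $\mathrm{dist}(Qx_i,\Lambda\mathbb Z)\ge1$. Feed $j(k)$ and $\rho(k)$ to one copy of Proposition 3.1 for the main table. Call its output $w$.

Put $\tau=1/(4n+4)$. For $\alpha=0,\dots,n$, let $t_i^\alpha=Qx_i+\alpha/(n+1)$. Compute $y_i^\alpha=\lfloor t_i^\alpha\rfloor$ with tolerance $\tau$, and the invariant penalty
$$\pi_\alpha=\frac2\tau\sum_i\mathrm{ReLU}\big(2\tau-\mathrm{dist}(t_i^\alpha,\mathbb Z)\big).$$
Read the side word of $y^\alpha$ with a usual network. Let $\Phi_\alpha$ be the result of Step 3, clipped to $[-1,1]^\Omega$. The output is the coordinatewise minimum
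$$\widetilde F(x)=\min_\alpha(\Phi_\alpha+\pi_\alpha\mathbf 1).$$

Suppose first that all $t_i^\alpha$ are at distance at least $\tau$ from $\mathbb Z$. Then $y^\alpha$ is exact and $|y^\alpha-Qx|<1$. If $y^\alpha$ is good, then $k$ is exact and labels its block, so $w$ is correct. In the good and bad cases alike, (2) gives $|\Phi_\alpha-F(x)|\le\varepsilon$.

Otherwise $\pi_\alpha\ge2$, so the $\alpha$-th term is at least $F(x)$.

For each $i$, at most one $\alpha$ has $\mathrm{dist}(t_i^\alpha,\mathbb Z)<2\tau$. Hence some $\pi_\alpha$ vanishes, and $|\widetilde F(x)-F(x)|\le\varepsilon$.

By (1), the main table costs $\lesssim\sqrt{N/\kappa}$ free parameters. The $n+1$ side tables cost $o(\sqrt N)$. Everything else is small, and has norm at most $2$ after the rescaling in Appendix A. This proves Theorem 2.1(2).

For the upper bound in Theorem 2.1(1), read the main table with a usual network as well. Nontrivial orbits then occur only in the small parts. Untying their weights multiplies their size by at most $|G|^2$.

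For the upper bound in Theorem 2.2, take $X=Y=\{1,\dots,n\}$, so that $\kappa_0=\frac12\log n$, and use the last sentence of Lemma 3.1. Replace each fixed hidden neuron by $n$ equal neurons. This at most doubles the number of free parameters. ∎

**Remark.** For the natural action of $S_n$, the construction can be put in the layered form of STC at the cost of an absolute constant. Use the pair of Example 2.2, or $X=Y=\{1,\dots,n\}$. Read the main table first, and afterwards carry each word as one number.

During the long chains of Appendix B, only $x$, $\rho$ and a bounded number of scalars must be copied forward. Units of matchings never lie in adjacent layers, and all other pairs of orbits have $c\le3$. Each side table takes $o(\sqrt N)$ layers with $O(1)$ units, apart from small parts.

## 4 Limits of dimension reduction

Let $\Gamma\subset[0,1]^n$ be finite and $1/\eta$ a positive integer. The *table* of a network is its restriction to $\Gamma$, clipped to $[-1,1]$. A family of networks *has capacity at most $R$* if its tables are covered by $2^R$ balls of radius $4\eta$.

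**Proposition 4.1.** Fix an architecture with at most $P$ free parameters. Let $\kappa\ge1$ satisfy $\log m(X_u,X_v)\le\kappa\,c(X_u,X_v)$ on all its edges, and put $\lambda=\log(2P|\Gamma|/\eta)$.

1. With arbitrary weights, the capacity is $\lesssim P^2(\kappa+\lambda)$.
2. If every unit has at most $L$ neurons, it is at most $LP^2+O(P\lambda)$.
3. With norm at most $B$, where $4\le B\le2^P$, it is at most $CP^2(\kappa+\log\log B)+O(P\lambda)$.

Parts 1 and 2 adapt Bartlett et al. (2019) and Goldberg and Jerrum (1995). Part 3 is the new estimate. The proof is in Appendix C, and the next lemma is proved in Appendix D.

**Lemma 4.1.** Let $2^{H(\varepsilon)}$ be the least number of balls of radius $\varepsilon$ covering $\mathcal F$. Then $H(\varepsilon)\ge(1-o(1))N$.

*Proof of the lower bounds in Theorems 2.1 and 2.2.* Suppose $P$ free parameters suffice. We may assume $P\le\sqrt N$. Take $1/\eta=\lceil5n/\varepsilon\rceil$ and let $\Gamma$ be the grid of mesh $\eta$. For small $\varepsilon$, we have $\lambda\lesssim\log N$.

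There are $2^{O(P\log 2P)}$ architectures, since there are finitely many transitive $G$-sets up to isomorphism and at most $P$ edges. Let $R$ bound the capacity of each.

Extend the centres of the covering balls to the cube by using a nearest grid point. They cover $\mathcal F$ with radius $\varepsilon+5\eta\le(1+1/n)\varepsilon$. Lemma 4.1 gives $R\ge N/4$. Also $O(P\lambda)=o(N)$.

Part 2 of the proposition now gives $N\lesssim P^2$ for usual networks and $N\lesssim|G|P^2$ for $G$-networks. Part 1 gives $N\lesssim P^2(\kappa+\log N)$, and hence $P\ge N^{1/3}$ for small $\varepsilon$.

If $B\le2^P$, part 3 gives $N\lesssim P^2(\kappa+\log\log B)$. If $B>2^P$, then $\log N\le3\log\log B$, so part 1 gives the same bound.

For Theorem 2.2, apply this argument with $\kappa=2\log n$. ∎

## 5 Conclusion

Equivariant networks can use fewer free parameters than any usual networks that approximate the same class. For Lipschitz targets and a wide range of norms, the optimal saving has order $\sqrt{\log n}$ with the $S_n$-equivariant layers of STC. Other hidden actions improve it to $\sqrt{n\log n}$ and no further. For a general group it has order $\sqrt{\kappa(G)}$.

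These are worst-case statements about representation, and particular targets may gain more. The constructions are deep and use high-precision parameters.

One case remains open. With no bound on the weights and $\varepsilon\to0$, we show only that the saving lies between $\sqrt{\kappa(G)}$ and $\sqrt{|G|}$, up to absolute constants.

## A Proof of Lemma 3.1

A hidden unit of norm at most $2^S$ can be divided by $2^S$ and followed by $S$ doubling units. An output is the difference of two hidden units. So it suffices to give networks whose size and logarithm of norm are polynomial in $S$.

For $t\in[0,2^{i+1})$ outside $(2^i-\tau,2^i)$, the leading bit is
$$\big(\mathrm{ReLU}(t-2^i+\tau)-\mathrm{ReLU}(t-2^i)\big)/\tau.$$
Subtracting it with weight $2^i$ and repeating gives the floor, and also the binary expansion of an integer. The folds $t\mapsto|t-2^i|$ for $i=S,\dots,0$, followed by $\min\{t,1-t\}$, give the distance to $\mathbb Z$. Boolean gates are built from $\mathrm{ReLU}(a+b-1)$ and $1-a$. This proves part 1.

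For part 2, take a usual network $\widetilde\Phi$ computing $\Phi$ and form
$$|G|^{-1}\sum_g g^{-1}\cdot\widetilde\Phi(g\cdot y,w).$$
Each hidden neuron becomes a regular orbit, which multiplies the number of free parameters by $O(1)$.

For $S_n$, we follow the representation by power sums used in STC. Compute $y_i,\dots,y_i^n$ at each coordinate, and sum over $i$. The sums determine the sorted tuple $y^*$ in polynomial time, by Newton's identities and integer root finding.

Invariant outputs can be evaluated at $y^*$. On a copy of $\{1,\dots,n\}$, equivariance gives $\Phi(y,w)_i=\Phi(y^*,w)_j$ whenever $y_i=y_j^*$. So one usual network, run at every $i$ on $(y_i,y^*,w)$, computes these outputs. Each connection has at most two free parameters. ∎

## B Proof of Proposition 3.1

Write $c=c(X,Y)$ and let $A$ be the orbit matrix. The forms $(Ar)_x-(Ar)_{x'}$ for $x\ne x'$ are nonzero, and their product has degree less than $|X|^2$. Hence some $r\in\{0,\dots,|X|^2\}^Y$ makes all entries of $Ar$ distinct. Put
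$$\delta=\frac1{2(c|Y||X|^2+1)},\qquad a=2\delta A\rho.$$
For $\rho\in G\cdot r$, the entries of $a$ are a permutation of fixed numbers $a_{(0)}<a_{(1)}<\cdots$ in $[0,1-2\delta]$, spaced at least $2\delta$ apart. Define
$$\psi(t)=\frac1\delta\sum_{x\in X}\big[\mathrm{ReLU}(t-a_x)-2\,\mathrm{ReLU}(t-a_x-\delta)+\mathrm{ReLU}(t-a_x-2\delta)\big],$$
$$\chi(t)=\frac1\delta\sum_{x\in X}\big[\mathrm{ReLU}(t-a_x+\delta)-\mathrm{ReLU}(t-a_x)\big].$$
For $t\in[0,1]$, we have
$$\psi(a_{(\gamma)}+\delta t)=t,\qquad\chi(a_{(\gamma)}+\delta t)=\gamma+1.\tag{3}$$

Each function uses at most three units of type $X$, with $c+2$ free parameters and norm at most $3$ each. The final sum is nonnegative and has norm at most
$$4|X|/\delta\le16|X|^5\le2^{9\kappa_0c}.$$
Spread this factor over a chain of $c$ fixed neurons. Then $\psi$ and $\chi$ cost $\lesssim c$ free parameters and have norm at most $2^{9\kappa_0}$.

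Concatenate the words and cut the result into $D=\lceil Ms/b\rceil$ digits $\gamma_0,\gamma_1,\dots$ of $b=\lfloor\log|X|\rfloor$ bits, padding with zeros. Put
$$t_i=\sum_{l\ge0}\delta^la_{(\gamma_{i+l})}\in[0,1].$$
By (3), $\psi(t_i)=t_{i+1}$ and $\chi(t_i)=\gamma_i+1$. Let $T=\lceil\sqrt{D/c}\rceil$. We store the $\lceil D/T\rceil$ numbers $t_0,t_T,t_{2T},\dots$ as biases.

We need a way to select from a list $\theta_0,\dots,\theta_{R-1}\in[0,1]$ by an integer $u$. Put $y_0=u+1$ and $y_{i+1}=\mathrm{ReLU}(y_i-1)$. Then $y_i-2y_{i+1}+y_{i+2}$ is the indicator of $i=u$, so
$$\theta_u=\sum_i\mathrm{ReLU}(\theta_i+y_i-2y_{i+1}+y_{i+2}-1).$$
Adding the terms one at a time, this costs $\lesssim R$ parameters and has norm at most $6$.

Given $j$, Lemma 3.1(1) computes $u,v$ with $\lfloor js/b\rfloor=uT+v$ and $0\le v<T$. Select $t_{uT}$, apply $\psi$ a total of $T$ times, and select $t_{uT+v}$ from the iterates. Another $s$ applications of $\psi$ and $\chi$ give all digits that meet $w_j$. A circuit extracts the word from them.

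Apart from a polynomial in $s+\log(M|X|)$, the cost is
$$\lesssim D/T+cT\lesssim\sqrt{Dc}+c\lesssim\sqrt{Ms/\kappa_0}+c,$$
and $c\le\log|X|$.

For the usual network, take $\delta=1/4$ and the two thresholds $0$ and $1/2$, supplied as biases. ∎

## C Proof of Proposition 4.1

We use two classical bounds for polynomials of degree at most $k$ in $P$ real variables.

- **(W)** For $mP$ such polynomials $f_i$, the vector $(\mathbf 1[f_i>0])_i$ takes at most $2(2emk)^P\le(4emk)^P$ values. This form of the bound of Warren (1968) is stated in Bartlett et al. (2019).
- **(M)** The common zero set of any number of them has at most $k(2k-1)^{P-1}$ connected components (Milnor, 1964).

Adding unused variables, assume there are exactly $P$ parameters.

Two neurons of a unit have the same preactivation if their rows agree in every incoming orbit matrix. So unit $u$ has at most
$$m_u:=\prod_{v\to u}m(X_u,X_v)\le2^{\kappa p_u}$$
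different preactivations, and $\sum_u\log m_u\le\kappa P$. There are at most $P$ non-input units.

A *pattern* replaces each ReLU by multiplication by $0$ or $1$. For a fixed input and pattern, preactivations are polynomials of degree at most $P$ in the parameters.

Cut the real line at the multiples of $\eta$ in $[-1,1]$. There are at most $3/\eta$ cuts. The intervals containing the outputs determine the table within $\eta$.

**Part 1.** Compare preactivations with the cuts, one unit at a time, on all of $\Gamma$. By (W), unit $u$ multiplies the number of possibilities by at most $(12e|\Gamma|m_uP/\eta)^P$. Take the product over $u$.

**Part 2.** There are at most $2^{LP}$ patterns. All comparisons for all inputs and patterns involve at most $3|\Gamma|LP2^{LP}/\eta$ polynomials. Apply (W) once.

**Part 3.** We first lower the degree by Taylor expansion on small cubes, an idea familiar from Yomdin (1987). We then show that it is enough to count patterns on $P$ inputs at a time.

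*Lowering the degree.* Multiply each weight parameter by the number of times it occurs in a row. The norm of a unit is then the $\ell^1$ norm of its parameters.

Put $\beta=2^{-P}$. Since $B\le2^P$, the parameter vectors of norm at most $B$ are covered by $2^{4P^2}$ sets $\{\theta^0+\xi:|\xi|\le\beta/2\}$, each with $\theta^0$ of norm at most $B$. Fix one such set.

For an input and a pattern, let $q_\nu(\xi)$ be the preactivation of neuron $\nu$. For complex $\xi$ with $|\xi|\le1$,
$$|q_\nu(\xi)|\le\prod_u(B+p_u)\le U:=(2B)^P.$$
By Cauchy's estimate, the homogeneous part of degree $j$ is at most $U\beta^j$ on $|\xi|\le\beta$. The truncation $\bar q_\nu$ at degree $k$ therefore satisfies $|q_\nu-\bar q_\nu|\le\omega:=U\beta^k$ there.

Suppose $\bar q_\nu(\xi)\ge-\omega$ at the active neurons of the pattern and $\bar q_\nu(\xi)\le\omega$ at the others. Using the pattern in place of ReLU then introduces an error of at most $2\omega$ per unit. Later units amplify it by at most $U$. So the true outputs differ from the truncated ones by at most
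$$\omega+2\omega PU\le3PU^2\beta^k\le\eta,\tag{4}$$
where we choose $k=\lceil2\log B+4+P^{-1}\log(1/\eta)\rceil$.

For each $\xi$ and $x\in\Gamma$, define a pattern unit by unit, making $\nu$ active when $\bar q_\nu(\xi)>0$. By (W), any fixed list of $P$ inputs has at most
$$\prod_u(4ekm_u)^P\le2^{P^2(\kappa+\log4ek)}\tag{5}$$
joint patterns as $\xi$ varies.

*Reducing to $P$ inputs.* For $|\xi|\le\beta/2$, form a system of inequalities $f\ge0$ that holds at $\xi$. It consists of:

- the inequalities defining this cube;
- for each $x\in\Gamma$, the signs of the hidden $\bar q_\nu$ prescribed by its pattern;
- for each $x\in\Gamma$, membership of each truncated output in a closed interval between cuts, or a ray beyond them, that contains its value at $\xi$.

Only finitely many polynomials occur as $\xi$ varies. Choose numbers $0<\delta_f<\min\{\omega,\eta,\beta/2\}$ so that no $P+1$ of the polynomials $f+\delta_f$ have a common zero. This is possible because the image of a polynomial map $\mathbb R^P\to\mathbb R^{P+1}$ has measure zero.

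Let $S(\xi)$ be the solution set of the relaxed system $f+\delta_f\ge0$. By (4), the true outputs at $\xi$ are within $\eta$ of the chosen intervals. At any point of $S(\xi)$, they are within $2\eta$. So every point of $S(\xi)$ has a table within $4\eta$ of the table of $\xi$.

Choose a maximal subset $J$ of the system such that
$$Z_J=\{f+\delta_f=0\text{ for all }f\in J\}$$
meets $S(\xi)$. Then $|J|\le P$. By maximality, all other inequalities are strict on $Z_J\cap S(\xi)$. This intersection is thus open and closed in $Z_J$, and it contains a connected component of $Z_J$.

Consequently, one point from each component of each possible $Z_J$ supplies the centres of the required cover.

*Counting.* To specify $J$, choose a list of $P$ inputs, their joint pattern, and at most $P$ of the $O(P^2/\eta)$ inequalities that come from these data or from the cube. Using (5) and (M), and including the choice of $\theta^0$, the capacity is at most
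$$4P^2+P^2(\kappa+\log4ek)+P\log2k+O(P\lambda).$$
Finally, $P^2\log k\lesssim P^2\log\log B+P\log(1/\eta)$. ∎

## D Proof of Lemma 4.1

After rescaling, $E(1/\varepsilon)$ is the logarithm of the covering number, at radius $\varepsilon$, of the $1$-Lipschitz maps $f:[0,1]^n\to\mathbb R^\Omega$ with $f(0)\in[0,\varepsilon]^\Omega$. We describe any such $f$ using a cover of $\mathcal F$.

Fix an integer $q$ and cut the cube into cells of side $q^{-2}$. The image of a cell under a coordinate $f_z$ contains at most two points of $q^{-2}\mathbb Z$. By averaging, there is $\phi_z\in q^{-2}\{0,\dots,q-1\}$ such that $f_z-\phi_z$ meets $q^{-1}\mathbb Z$ on at most a fraction $2/q$ of the cells.

Let $W$ be the union of the hyperplanes $x_i=x_j$. Call a cell *exceptional* if it is one of the cells just counted for some $z$, or comes within $1/q$ of $W$. The exceptional cells have total volume $O(1/q)$. Define
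$$\hat f_z(x)=\min\big\{\mathrm{dist}(f_z(x)-\phi_z,\,2q^{-1}\mathbb Z),\ \mathrm{dist}(x,W)\big\}.$$
This map is $1$-Lipschitz, has values in $[0,1]^\Omega$, and vanishes on $W$.

On each nonexceptional cell, $f_z$ equals $\pm\hat f_z$ plus a constant. The signs, the constants and the list of exceptional cells take a number of bits independent of $\varepsilon$.

The group $G$ acts freely on the open chambers cut out by $W$. Let $\Delta$ be the union of the closures of one chamber from each orbit. For each $g$, the restriction of $\hat f$ to $g\Delta$ extends to an equivariant map. The extension is continuous because it vanishes on $W$, and it is $1$-Lipschitz on each chamber. Subdividing line segments shows that it is $1$-Lipschitz on the cube, so it belongs to $\mathcal F$.

Thus $2^{|G|H(\varepsilon)}$ choices determine $\hat f$ within $\varepsilon$.

On an exceptional cell, $E(1/(\varepsilon q^2))+O(\log(1/\varepsilon))$ bits determine $f$ within $\varepsilon$. Altogether,
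$$E(1/\varepsilon)\le|G|H(\varepsilon)+O(\varepsilon^{-n}/q)+O_q(\log(1/\varepsilon)).$$
Multiply by $\varepsilon^n$, let $\varepsilon\to0$, and then let $q\to\infty$. ∎

## E Proof of Theorem 2.3

Suppose an architecture shatters $M$ points. After adjusting the output bias and scaling the output unit, it realizes all $2^M$ tables with entries $\pm1$. Proposition 4.1(1), with $\eta=1/5$, gives $M\lesssim P^2(\kappa(S_n)+\log(PM))$. Since $P\le n!$, it follows that $M\lesssim P^2n\log n$.

Conversely, take $X,Y$ from Example 2.2. For large $n$, they satisfy the hypotheses of Proposition 3.1 with $\kappa_0\asymp n\log n$. Consider the points
$$x^{(j)}_i=\frac i{2n}+\frac j{2M},\qquad 0\le j<M.$$
On these points, $j$ is an affine function of the mean of the coordinates, and $i$ is an affine function of $x_i$ minus that mean.

Piecewise linear interpolation, applied at each coordinate, computes $2^i$. A unit of type $Y$ then holds the distinct numbers $2^i+2^{i'}$. A second interpolation turns them into the entries of $r$. All connections have at most three free parameters, so the cost is $\lesssim n^2$.

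Proposition 3.1 with $s=1$ now realizes every labelling in one architecture with
$$\lesssim\sqrt{M/(n\log n)}+(n\log n+\log M)^{C'}$$
free parameters, where $C'$ is absolute. Take $M$ to be a sufficiently small constant times $P^2n\log n$. If $C$ is large enough and $n^C\le P\le n!$, this count is at most $P$. ∎
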